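# Limits to bounds on inequality with nested intervals and quantile-group means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gini coefficient of a bounded outcome that is reported in overlapping intervals, when a table also gives the means of $k$ quantile groups but not the cutoffs between them. If $k\le2$, or if no interval is nested in another, the identified set is an interval. With finitely many possible reports and a table that is feasible by a fixed margin, it is then uniformly estimable at the $\sqrt n$ rate. Both conclusions fail for nested intervals and every $k\ge3$. Between two suitable fixed bounds, the identified set can be any compact set containing them. The minimax error for the upper bound need not vanish with the sample size. With three groups of suitable sizes and six possible reports, it can be arbitrarily close to $1/2$, the error of ignoring the data. When $k$ is part of the input, computing either population bound exactly is NP-hard.

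**Keywords:** Gini coefficient, Interval-valued data, Income shares, Partial identification, Minimax lower bounds, Computational complexity.

## 1 Introduction

Information about an income or wealth distribution often comes in two incomplete forms. A survey places each respondent in an interval, and a published table gives the mean outcome of groups such as the bottom 50%, the middle 40% and the top 10%. A researcher who has both will want to use both.

Banks, Glinnan and Komarova (2025), henceforth BGK, give a general treatment of sharp inequality bounds for interval data. In their Scenario 1 the intervals are common brackets. Scenario 1B adds linear restrictions on the sorted outcomes, such as quantile-group means. In Scenario 2 the intervals may overlap. In each case the identified set is an interval, and its endpoints solve finite programs. Under regularity conditions, the estimated endpoints have a $\sqrt n$ limit law. BGK remark, without pursuing it, that auxiliary information can be added to Scenario 2 in the same way as to Scenario 1.

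This paper determines how far that extension can go for quantile-group means. We call the combined setting Scenario 2B. The interval property and uniform $\sqrt n$ estimation extend to two groups, that is, to the overall mean and one income share. They do not extend to three. Eight reports are enough to see the difficulty: in Example 1 the Gini coefficient is either $0.49$ or $0.56$, and nothing in between is possible.

There are three main results. All concern bounded outcomes, nested intervals, and tables that omit the cutoffs.

First, the identified set can have any compact shape. For any $k\ge3$ group sizes, there are a table and two numbers $g_-<g_+$ such that every compact set with minimum $g_-$ and maximum $g_+$ is the identified set for some distribution of reports (Theorem 1).

Second, when the number of groups is part of the input, both bounds are NP-hard to compute exactly (Theorem 2). This holds for the population problem, in which units are divisible.

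Third, the upper bound need not have a uniformly consistent estimator (Theorem 3). For three groups of sizes $w_1,w_2,w_3$, we construct designs whose minimax absolute error, at every sample size, is at least any prescribed number below
$$\frac{w_1^2}{2\left(1+\sqrt{w_2+13w_3}\right)^2}.$$
This expression tends to $1/2$ as $w_1\to1$. No larger limit is possible, since the constant estimate $1/2$ never errs by more. The designs have six possible reports, and the table is known exactly and is strictly feasible.

These results do not contradict BGK's theorems. They show that interval identified sets, tractable computation and stable endpoints cannot be carried to the combined setting without further assumptions.

Section 2 sets out the model. Sections 3, 4 and 5 treat identification, computation and estimation, and Section 6 concludes. Proofs are in the appendices.

**Related literature.** Gastwirth (1972), Mehran (1975), Cowell (1991) and Pinkovskiy (2013) bound inequality from tabulated information. Stoye (2010) bounds spread parameters, including the Gini, under several forms of incomplete data. BGK is the closest work, and it treats tables and overlapping intervals separately. The distributions compatible with a random interval are described by Artstein (1983); see also Beresteanu, Molchanov and Molinari (2012). Our Lemma 1 is a weak-duality inequality of the kind used in that literature.

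Ferson et al. (2005) show that maximizing the sample variance over interval data is NP-hard. That hardness comes from the indivisibility of observations, while ours survives passage to the population. Our reductions adapt familiar devices for concave minimization (Sahni, 1974) and for continuous multiple-choice knapsack problems (Ibaraki, 1980).

It is classical that a discontinuous functional cannot be estimated uniformly well (Le Cam, 1973; Pötscher, 2002). Hirano and Porter (2012) treat the milder problem of nondifferentiable bounds, and Voronin (2025) gives an impossibility result for values of unrestricted linear programs. What is new here is a discontinuity of the Gini bound, of nearly the largest possible size, that occurs under strict feasibility, together with the exact number of groups at which it first appears.

## 2 Data Scenario and Inequality Index

Outcomes lie in $[0,\bar y]$. A report is an interval $[L,U]$ with distribution $P$, and it is exact if $L=U$. A *selection* is a random variable $Y$, defined jointly with $(L,U)\sim P$, such that $L\le Y\le U$. Let $\mathcal S(P)$ be the set of laws of selections, equipped with the Wasserstein distance $W_1$.

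A collection of intervals is *non-nested* if no two of them satisfy $L<L'\le U'<U$. We call $P$ non-nested if its support is. Common brackets are non-nested.

Fix positive group sizes $w_1,\dots,w_k$ summing to one, and let $p_j=w_1+\dots+w_j$, with $p_0=0$. A law $\nu$ with quantile function $Q$ splits uniquely as $\nu_1+\dots+\nu_k$, where $\nu_j$ has mass $w_j$ and lies weakly to the left of $\nu_{j+1}$. Its group means are
$$m_j(\nu)=\frac1{w_j}\int_{p_{j-1}}^{p_j}Q(v)\,dv .$$
A *cutoff* between groups $j$ and $j+1$ is any number lying weakly between their supports.

**Definition 1 (Scenario 2B).** The researcher knows $P$ and a table $m=(m_1,\dots,m_k)$ with $\mu=\sum_jw_jm_j>0$. The feasible laws and the identified set are
$$\mathcal H(P,m)=\{\nu\in\mathcal S(P):m(\nu)=m\},\qquad \Theta(P,m)=\{G(\nu):\nu\in\mathcal H(P,m)\},$$
where $G$ is the Gini coefficient. The table is *feasible* if $\mathcal H(P,m)\neq\varnothing$.

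Knowing the table is the same as knowing the mean and $k-1$ points of the Lorenz curve.

For a finite measure $\rho$, write $\Delta(\rho)=\iint|x-y|\,d\rho(x)\,d\rho(y)$. Every $\nu\in\mathcal H(P,m)$ satisfies
$$2\mu\,G(\nu)=\Delta(\nu)=2\sum_{i<j}w_iw_j(m_j-m_i)+\sum_j\Delta(\nu_j).\tag{2.1}$$
Only the last sum is unknown.

Joint laws of $(L,U,Y)$ on $[0,\bar y]^3$ form a compact set, the condition $L\le Y\le U$ is closed, and $m(\cdot)$ and $\Delta$ are continuous. Hence $\Theta(P,m)$ is compact. Its minimum $\underline G(P,m)$ and maximum $\overline G(P,m)$ are the sharp bounds.

## 3 Identification in Scenario 2B

We begin with the cases in which the bounds describe the identified set completely.

**Proposition 1.** *Suppose the table is feasible, and either $k\le2$ or $P$ is non-nested. Then $\mathcal H(P,m)$ is path-connected. In particular, the identified set of every $W_1$-continuous index is an interval.*

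With two groups the share restriction is nonlinear, but it is convex under mixing of laws and concave under averaging of selections. These two properties suffice. The mean of a middle group has neither.

**Example 1.** Let $P$ give probability $1/8$ to each of the eight reports
$$[0,1],\quad\{2\},\quad[3,4],\quad[2,14],\quad[2,14],\quad[2,14],\quad[1,19],\quad[1,19].$$
Let $w=(\frac28,\frac38,\frac38)$ and $m=(1,2,14)$. Then $\mathcal H(P,m)$ has exactly two elements, the empirical laws of
$$(1,1\mid1,2,3\mid14,14,14)\qquad\text{and}\qquad(0,2\mid2,2,2\mid4,19,19).$$
Therefore $\Theta(P,m)=\{0.49,\ 0.56\}$.

The example allows each report's probability to be spread arbitrarily over its interval, so the gap is not an integer effect. Nor does it depend on an exact coincidence in the data.

**Proposition 2.** *In Example 1, replace each $[L,U]$ by $[L,U+2h]$ and each $m_j$ by $m_j+h$. For all sufficiently small $h>0$, the resulting probabilities of the five distinct intervals and the resulting table have a neighborhood on which the identified set contains a point below $0.50$, a point above $0.55$, and no point of $[0.50,0.55]$.*

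The next result shows that compactness is the only general restriction on the shape of the identified set.

**Theorem 1.** *Fix $k\ge3$ and any group sizes. There are a support bound $\bar y$, a table $m$ and numbers $g_-<g_+$ with the following property. For every compact set $K$ with $\min K=g_-$ and $\max K=g_+$, there is a report distribution $P_K$ such that*
$$\Theta(P_K,m)=K .$$
*The distributions $P_K$ differ only in the values of their exact reports.*

Thus the same table and the same sharp bounds can go with an interval, two points or a Cantor set. The construction uses a continuum of intervals, and we do not try to make $g_+-g_-$ large.

The cause is the unknown cutoff. If cutoffs $t_j$ were given, the table would amount to the restrictions
$$\nu[0,t_j)\le p_j\le\nu[0,t_j],\qquad\int(t_j-y)_+\,d\nu=p_jt_j-\sum_{i\le j}w_im_i\quad(j<k),\qquad \int y\,d\nu=\mu.\tag{3.1}$$
These are linear in $\nu$, so the feasible laws would form a convex set. Without the cutoffs, $\mathcal H(P,m)$ is a union of such sets. In the proof of Theorem 1 each of them is empty or a single law, and the exact reports decide which are empty.

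## 4 Computation in Scenario 2B

In Scenario 1B, BGK obtain both Gini bounds from linear programs. In Scenario 2, they obtain the lower bound by a search over one threshold, and the upper bound of the continuous relaxation by bisection over convex programs. Unless $\mathrm P=\mathrm{NP}$, there is no exact polynomial-time method for the combination.

**Theorem 2.** *Let the input consist of finitely many equally likely intervals, the number $k$, group sizes, a feasible table and a number $g$, all rational and written in binary.*

*(a) Deciding whether $\overline G(P,m)\ge g$ is NP-hard.*

*(b) Deciding whether $\underline G(P,m)\le g$ is NP-hard.*

*Both statements hold when the intervals form a chain under inclusion.*

The reductions use the mean of the top group as a budget. A unit placed in a lower group can no longer contribute its upper endpoint to the top group. By choosing the upper endpoints, we can attach a cost to each location in the rest of the distribution.

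The reductions are from Subset Sum, and $k$ grows with the instance. The theorem makes no claim about fixed $k$ or about approximation to a fixed tolerance.

## 5 Estimation of Sharp Bounds

Now suppose the table is known and $P$ is learned from $n$ independent reports drawn from a finite list $\mathcal I$. To exclude tables that are only just compatible with the reports, we impose strict feasibility. Write $\|m\|=\sum_jw_j|m_j|$.

**Definition 2.** For $\xi>0$, let $\mathcal P(\mathcal I,m,\xi)$ be the set of distributions $P$ on $\mathcal I$ for which every table $m'$ with $\|m'-m\|\le\xi$ is feasible.

**Proposition 3.** *Suppose $k\le2$ or $\mathcal I$ is non-nested, and $\mathcal P(\mathcal I,m,\xi)$ is nonempty. There is an estimator $\hat\Theta$ such that, for every $n$,*
$$\sup_{P\in\mathcal P(\mathcal I,m,\xi)}E_P\,d_H\big(\hat\Theta,\Theta(P,m)\big)\le\frac{2\bar y}{\mu}\Big(1+\frac{\bar y}{\xi}\Big)\sqrt{\frac{|\mathcal I|}{n}},$$
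*where $d_H$ is the Hausdorff distance. The same bound holds for the error in each endpoint.*

For the lower bound on the error, define
$$R_n(\mathcal I,m,\xi)=\inf_{\hat G}\ \sup_{P\in\mathcal P(\mathcal I,m,\xi)}E_P\big|\hat G-\overline G(P,m)\big|,$$
where the infimum is over all estimators based on $n$ reports. Since $0\le G\le1$, we always have $R_n\le1/2$.

**Theorem 3.** *(a) Let $k=3$, and fix any group sizes and any $\gamma>0$. There are a list $\mathcal I$ of six bounded nonnegative intervals, a table $m$ and a margin $\xi>0$ such that*
$$R_n(\mathcal I,m,\xi)\ \ge\ \frac{w_1^2}{2\left(1+\sqrt{w_2+13w_3}\right)^2}-\gamma\qquad\text{for every }n.$$
*Consequently, the supremum of $\inf_nR_n$ over three-group designs equals $1/2$.*

*(b) For every $k>3$ and any group sizes, there are a list of $k+3$ intervals, a table and a margin for which $\inf_nR_n>0$.*

The fraction in (a) exceeds $0.023$ for a 50/40/10 table and $0.187$ for a 90/9/1 table. The design and the margin depend on $\gamma$, but not on $n$.

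In the construction, the feasible laws fall into two separate parts. One is stable and supplies the margin. The other contains a much more unequal law, and it disappears after an arbitrarily small change in two reporting probabilities. A single outcome distribution is compatible with all the report distributions used, so the jump can come from reporting behavior alone.

At the jump the bound is discontinuous. It is therefore not directionally differentiable, which is the property behind BGK's limit theory and bootstrap. Theorem 3 is a worst-case statement. It does not rule out pointwise results at regular distributions.

## 6 Conclusion

Overlapping intervals can be combined with a mean and one income share without losing an interval identified set or, for finite and strictly feasible designs, uniform $\sqrt n$ estimation. With nested intervals, a second share can destroy both. Publishing the group cutoffs with the group means restores the interval property, by (3.1).

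Two questions remain open. One is the complexity of the bounds for a fixed number of groups. The other is the exact worst-case error for given group sizes.

## Appendix A. Proofs of identification results

Any cutoff $t$ between groups $j$ and $j+1$ satisfies $m_j\le t\le m_{j+1}$. A group whose mean equals one of its cutoffs is a point mass. If instead $m_j$ lies strictly between the cutoffs of group $j$, no other group has mass at $m_j$. In either case,
$$\nu_j\{m_j\}\ge\min\big(w_j,\nu\{m_j\}\big).\tag{A.1}$$

By randomizing at atoms, we give each unit of a selection a group label so that group $j$ has outcome measure $\nu_j$. Group $k$ is the *top group*. The next two lemmas do not use nonnegativity of outcomes.

**Lemma 1.** *Let $Y$ be a selection with law $\nu\in\mathcal H(P,m)$, and let $\varphi$ be nonincreasing. Then*
$$w_km_k+\sum_{j<k}\int\varphi\,d\nu_j\le E\max\{U,\varphi(L)\}.\tag{A.2}$$
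*If equality holds, then almost surely $Y=U\ge\varphi(L)$ in the top group and $\varphi(Y)=\varphi(L)\ge U$ outside it.*

*Proof.* The left side is the expectation of the variable equal to $Y$ in the top group and $\varphi(Y)$ elsewhere. Both claims follow from $Y\le U$ and $\varphi(Y)\le\varphi(L)$. ∎

**Lemma 2.** *Let $k=3$ and $m=(1,2,14)$. Let $0<\varepsilon\le\min(w_1,w_2/2,w_3/3)$ and $\zeta,\tau\in[0,1)$. Let $I_0$ be an interval with lower endpoint at most $1$ and upper endpoint at most $2$. Define $P$ by*

| Report | $I_0$ | $[1,19]$ | $[2,14]$ | $[3-\zeta,4]$ | $\{2\}$ | $\{14\}$ |
|---|---|---|---|---|---|---|
| Probability | $w_1-\varepsilon$ | $(2-\tau)\varepsilon$ | $(3+\tau)\varepsilon$ | $\varepsilon$ | $w_2-2\varepsilon$ | $w_3-3\varepsilon$ |

*Let $t$ be a cutoff between the first two groups of some $\nu\in\mathcal H(P,m)$. Then either $t\le1+\zeta$, or $t=2$ and $\tau=0$.*

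*Proof.* We have $t\in[1,2]$. With $5/0=\infty$, put
$$\kappa=\min\Big\{\frac{10}{1-\zeta},\frac5{2-t}\Big\},\qquad\varphi(y)=14+\kappa\big(2-\max(y,t)\big).$$
This function is constant on group 1 and affine on group 2. The left side of (A.2) is therefore $14w_3+w_1\varphi(t)+14w_2$.

The choice of $\kappa$ gives $14\le\varphi(t)\le19$ and $\varphi(3-\zeta)\ge4$. So on the six reports, $\max\{U,\varphi(L)\}$ equals
$$\varphi(t),\quad19,\quad14,\quad14-\kappa(1-\zeta),\quad14,\quad14 .$$
The right side of (A.2) minus the left side is then
$$\varepsilon\big[10-5\tau-\kappa(1-\zeta)-\kappa(2-t)\big],\tag{A.3}$$
and this must be nonnegative. If $\kappa(1-\zeta)=10$, it follows that $t=2$ and $\tau=0$. Otherwise $\kappa(2-t)=5$, so $\kappa(1-\zeta)\le5=\kappa(2-t)$, which gives $t\le1+\zeta$. ∎

**Proof of the claim in Example 1.** Assign to the eight reports, in the order listed, the values $(1,2,3,14,14,14,1,1)$ or $(0,2,4,2,2,2,19,19)$. This shows that both laws are feasible. Their Gini coefficients are $196/400$ and $224/400$.

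For the converse, apply Lemma 2 with $\varepsilon=1/8$, $\zeta=\tau=0$ and $I_0=[0,1]$. It gives $t\in\{1,2\}$. In both cases (A.3) vanishes, so equality holds in Lemma 1.

Suppose $t=1$, so that $\kappa=5$. Only the reports $[1,19]$ and $[2,14]$ satisfy $U\ge\varphi(L)$. The top group thus takes values in $\{14,19\}$. It has mean $14$ and mass $3/8$, so it consists of all the $[2,14]$ units. The other units satisfy $\varphi(Y)=\varphi(L)$, which puts $[3,4]$ at $3$ and $[1,19]$ at $1$. Group 1 is a point mass at $1$, so $[0,1]$ is at $1$. This is the first law.

Suppose $t=2$. Then $\varphi(1)=14<19$, so the $[1,19]$ units are in the top group at $19$. Group 2 is a point mass at $2$, so the $[3,4]$ units are also in the top group, at $4$. These fill the top group, and hence $[2,14]$ is at $2$. The overall mean then puts $[0,1]$ at $0$. This is the second law. ∎

**Proof of Proposition 1.** If $P$ is non-nested, then $L$ and $U$ are comonotone, so $(L,U)$ is distributed as $(Q_L(V),Q_U(V))$ with $V$ uniform. The quantile functions of selections are then exactly those with $Q_L\le Q\le Q_U$. The table is linear in $Q$, and $W_1$ is the $L^1$ distance between quantile functions. Hence $\mathcal H(P,m)$ is path-connected. If $k=1$, it is convex under mixing.

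Let $k=2$. Let $\mathcal X$ be the set of laws in $\mathcal S(P)$ with mean $\mu$. It is closed under mixing. Any two selections can be realized with the same $(L,U)$ by taking them conditionally independent, so $\mathcal X$ is also closed under averaging of selections.

Put $f(\nu)=w_1m_1(\nu)$ and $s=w_1m_1$. We use the standard formulas (see Ogryczak and Ruszczyński, 2002)
$$f(\nu)=\max_t\{w_1t-E(t-Y)_+\}=\min\{E[YZ]:0\le Z\le1,\ EZ=w_1\}.$$
They show that $f$ is convex under mixing and concave under averaging. In particular, $\mathcal X^+=\{\nu\in\mathcal X:f(\nu)\ge s\}$ is path-connected.

If $\mathcal X^+=\mathcal X$, then $\mathcal H(P,m)=\{\nu\in\mathcal X:f(\nu)\le s\}$ is convex. Otherwise fix $\nu^\circ\in\mathcal X$ with $f(\nu^\circ)<s$. For $\nu\in\mathcal X^+$, the continuous convex function $\lambda\mapsto f((1-\lambda)\nu^\circ+\lambda\nu)$ equals $s$ at exactly one $\lambda(\nu)\in(0,1]$. Uniqueness and compactness of $[0,1]$ make $\lambda(\cdot)$ continuous. The map $\nu\mapsto(1-\lambda(\nu))\nu^\circ+\lambda(\nu)\nu$ is continuous, sends $\mathcal X^+$ into $\mathcal H(P,m)$, and fixes that set. So $\mathcal H(P,m)$ is a continuous image of a path-connected set. ∎

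**Proof of Proposition 2.** Suppose there were $h\to0$, with probabilities and tables converging to those of Example 1, admitting selections with Gini in $[0.50,0.55]$. A subsequence of the joint laws would converge to a feasible selection for Example 1 with Gini in the same range, which is impossible. This proves the last assertion.

Now fix a small $h$. Take either selection of Example 1 and add $h$ to it. Its law $\nu$ matches the shifted table, and every outcome is at least $h$ from both ends of its interval. Its Gini is below $0.50$ for the first selection and above $0.55$ for the second.

In both cases the measures $\nu_1,\nu_2,\nu_3$ are linearly independent. So there are Lipschitz functions $f_1,f_2,f_3$ for which the matrix $(\int f_i\,d\nu_j)$ is invertible. Under nearby report probabilities, the same conditional outcome laws give a law $\nu'$ close to $\nu$, and the matrix $(\int f_i\,d\nu'_j)$ has a uniformly bounded inverse.

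For small $c\in\mathbb R^3$, the map $y\mapsto y+\sum_ic_if_i(y)$ is increasing and moves outcomes by less than $h$. It changes $w_jm_j(\nu')$ by exactly $\sum_ic_i\int f_i\,d\nu_j'$. Hence every nearby table is matched by a selection whose law is close to $\nu$. ∎

**Proof of Theorem 1.** First let $k=3$ and $m=(1,2,8)$. Fix $\varepsilon>0$ such that
$$\pi_1=w_1-\tfrac32\varepsilon,\qquad\pi_2=w_2-\tfrac32\varepsilon,\qquad\pi_3=w_3-3\varepsilon$$
are nonnegative and $\varepsilon\ne\frac32(w_1-w_2+w_3)$.

*Step 1. The reports.* Let $T\subset[1,2]$ be compact and contain $1$ and $2$. Start from Lebesgue measure on $[1,2]$. For each component $(a,b)$ of $[1,2]\setminus T$, move half of its mass to $a$ and half to $b$. This standard sweeping construction gives a probability measure $\alpha_T$ with mean $3/2$, and
$$\Gamma(t):=\int(z-t)_+\,d\alpha_T-\int_1^2(z-t)_+\,dz=\begin{cases}0,&t\in T,\\ \frac12(t-a)(b-t),&t\in(a,b).\end{cases}$$
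For $d\in[0,\frac12]$, to be chosen later, let $\beta_d=\frac12\delta_{8-d}+\frac12\delta_{8+d}$.

The distribution $P$ has exact reports at $1,2,8$ with masses $\pi_1,\pi_2,\pi_3$, which we call the padding. The rest of $P$ is $\varepsilon$ times the following measure of total mass $6$.

| Report | Mass |
|---|---|
| $[0,11]$ | $1/2$ |
| $B_z=[1,\,8+2/z]$, $z\in[1,2]$ | $z\,dz$ |
| $[2,7]$ | $3/2$ |
| $[3,4]$ | $1/2$ |
| exact reports | $\alpha_T+\beta_d$ |

In Steps 2–4, masses other than the padding are measured in units of $\varepsilon$.

*Step 2. Every feasible cutoff lies in $T$.* Let $\nu\in\mathcal H(P,m)$, and let $t\in[1,2]$ be a cutoff between its first two groups. Put
$$\varphi(y)=11-3y+2\min(y/t,1).$$
This function is strictly decreasing and is affine on each of the first two groups. Its values at $0,1,2,3$ are $11$, $8+2/t$, $7$ and $4$. Also $\varphi(y)>y$ on $[1,2]$ and $\varphi(y)<y$ for $y\ge7$.

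The left side of (A.2) is $w_1\varphi(1)+w_2\varphi(2)+8w_3$. The padding contributes $\pi_1\varphi(1)+\pi_2\varphi(2)+8\pi_3$ to the right side. After subtracting this from both sides and dividing by $\varepsilon$, the left side is $\frac{93}2+\frac3t$.

On the right, the reports $[0,11]$, $[2,7]$, $[3,4]$ and $\beta_d$ contribute $26$ in total. The reports $B_z$ and $\alpha_T$ contribute
$$\int_1^2\big(8z+2\max(1,z/t)\big)dz=14+\frac2t\int_1^2(z-t)_+dz,$$
$$\int\varphi\,d\alpha_T=\frac{13}2+\frac3t-\frac2t\int(z-t)_+d\alpha_T .$$
So (A.2) says that $\Gamma(t)\le0$. Hence $t\in T$, and equality holds in Lemma 1.

*Step 3. The cutoff determines the law.* By the equality case, every unit is either in the top group at its upper endpoint or outside it at its lower endpoint. Exact reports in $[1,2]$ are outside the top group, and the other exact reports are in it. The report $B_z$ is at its lower endpoint if $z>t$ and at its upper endpoint if $z<t$.

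Let $x_0,x_2,x_3$ be the masses of $[0,11]$, $[2,7]$, $[3,4]$ at their lower endpoints. Since $t\in T$, we have $\int(t-z)_+d\alpha_T=(t-1)^2/2$. The identity $\int(t-y)_+d\nu=w_1(t-1)$ therefore reads
$$tx_0+(t-1)\frac{4-t^2}2+\frac{(t-1)^2}2=\frac32(t-1),$$
which determines $x_0$. The total mass and total outcome of the first two groups then determine $x_2+x_3$ and $2x_2+3x_3$. The solution is
$$x_0=\frac{(t-1)^2}2,\qquad x_2=\frac32-(2-t)-\frac{(2-t)^2}2,\qquad x_3=\frac{(2-t)^2}2 .$$
Call the resulting law $\nu^t$.

*Step 4. Every $t\in T$ is feasible.* We have $x_0,x_3\in[0,\frac12]$ and $x_2\in[0,\frac32]$, so $\nu^t\in\mathcal S(P)$. Write $\alpha_T=\alpha^-+\alpha^+$, where the two parts come from Lebesgue measure on $[1,t]$ and on $[t,2]$. Because $t\in T$, each part stays in its interval and keeps its mass and mean.

The measure $x_0\delta_0+\frac{4-t^2}2\delta_1+\alpha^-$ has mass $3/2$ and mean $1$. The measure $\alpha^++x_2\delta_2+x_3\delta_3$ has mass $3/2$ and mean $2$. The remaining non-exact units have mass $2$, values at least $4$, and total outcome
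$$11\big(\tfrac12-x_0\big)+\int_1^t(8z+2)\,dz+7\big(\tfrac32-x_2\big)+4\big(\tfrac12-x_3\big)=16 .$$
Adding $\beta_d$ and the padding gives three ordered groups with sizes $w$ and means $(1,2,8)$. Thus $\mathcal H(P,m)=\{\nu^t:t\in T\}$.

*Step 5. The Gini coefficient.* Write $\nu^t=\lambda_t+\varepsilon\alpha_T+\varepsilon\beta_d$. The formulas above define $\lambda_t$ for all $t\in[1,2]$, continuously in $t$ and independently of $T$ and $d$. It has no mass in $(1,2)$, and its only mass in $(7,9)$ is $\pi_3\delta_8$. The function $|x-\cdot|$ is affine on any open interval not containing $x$, and $\Delta(\beta_d)=d$. Therefore
$$\Delta(\nu^t)=\Delta(\lambda_t+\varepsilon\delta_{3/2}+\varepsilon\delta_8)+\varepsilon^2\Delta(\alpha_T)+(\varepsilon^2+2\varepsilon\pi_3)d .\tag{A.4}$$
Since $0\le\Delta(\alpha_T)\le\frac12$, we may choose $d=\varepsilon(\frac12-\Delta(\alpha_T))/(\varepsilon+2\pi_3)$. The last two terms then sum to $\varepsilon^2/2$. Hence $G(\nu^t)=g(t)$ for a continuous function $g$ on $[1,2]$ that does not depend on $T$, and $\Theta(P,m)=g(T)$.

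We claim that $g(1)\ne g(2)$. By (A.4), the difference may be computed with $\alpha=\alpha_T$ uniform and $d=0$. Let $\rho$ be the image of $z\,dz$ on $[1,2]$ under $z\mapsto8+2/z$. The groups are as follows.

| | Group 1 | Group 2 | Group 3 |
|---|---|---|---|
| $t=1$ | $w_1\delta_1$ | $\varepsilon(\alpha+\frac12\delta_3)+\pi_2\delta_2$ | $\varepsilon(\frac32\delta_7+\frac12\delta_{11})+(\pi_3+\varepsilon)\delta_8$ |
| $t=2$ | $\varepsilon(\frac12\delta_0+\alpha)+\pi_1\delta_1$ | $w_2\delta_2$ | $\varepsilon(\frac12\delta_4+\rho)+(\pi_3+\varepsilon)\delta_8$ |

The measures $\alpha+\frac12\delta_3$ and $\frac12\delta_0+\alpha$ are reflections of each other, and each has total absolute deviation $1$ about its mean. The measures $\frac32\delta_7+\frac12\delta_{11}$ and $\frac12\delta_4+\rho$ have $\Delta$ equal to $6$ and $26/3$, and total absolute deviations $3$ and $4$ about $8$. By (2.1),
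$$2\mu\,[g(2)-g(1)]=2\varepsilon(\pi_1-\pi_2+\pi_3+\varepsilon)+\tfrac83\varepsilon^2=2\varepsilon(w_1-w_2+w_3)-\tfrac43\varepsilon^2\ne0 .$$

Let $g_-<g_+$ be the two numbers $g(1)$ and $g(2)$. Given $K$, take $T=g^{-1}(K)$. This set is compact and contains $1$ and $2$. By the intermediate value theorem, $g(T)=K$.

*Step 6. More groups.* For $k>3$, apply the construction to the sizes $w_j/p_3$, $j\le3$, and give it total probability $p_3$. For $j\ge4$, add exact reports of mass $w_j$ at $m_j=8+j$. These exceed every other report, so they form groups $4,\dots,k$. By (2.1), the Gini coefficient is a fixed increasing affine function of the three-group Gini coefficient. ∎

## Appendix B. Proofs of computational results

We use unnormalized masses. By (2.1), $G$ is still an explicit increasing affine function of $\sum_j\Delta(\nu_j)$.

Let $X\subset[0,H]$ be a set of $N$ integers, and let $\lfloor y\rfloor$ denote the largest element of $X$ not exceeding $y$. Fix $\theta\in(0,1]$, a function $h:X\to[0,1/\theta]$ and a number $B$. Then $u(x)=x-\theta h(x)$ is nondecreasing on $X$ and takes values in $[-1,H]$. A *lower table* specifies the masses and means of all groups except the top one. Let $W<3N$ be its total mass and $S$ its total outcome.

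Call a measure $\chi$ on $X$ *admissible* if it matches the lower table, has mass at most $3$ at each point, and satisfies $\int h\,d\chi=B$.

**Lemma 3.** *Suppose an admissible measure exists. One can construct in polynomial time a chain of $N$ intervals, each of mass $3$, and a mean for the top group, such that:*

*(i) every admissible measure is the part below the top group of some feasible distribution;*

*(ii) for every feasible distribution, $\Delta(\nu_k)\le\theta$, and the part $\chi$ below the top group satisfies*
$$\int\big[y-\lfloor y\rfloor+\theta h(\lfloor y\rfloor)\big]\,d\chi\le\theta B.\tag{B.1}$$

*Proof.* Put $\sigma=\theta/(18N^2(H+1))$ and $U_x=2H+2-\sigma u(x)$. The intervals $[x,U_x]$, $x\in X$, form a chain, and $U_x>H$. Give the top group mass $3N-W$ and total outcome
$$3\sum_xU_x-W(2H+2)+\sigma(S-\theta B).\tag{B.2}$$
For (i), place mass $\chi\{x\}$ of report $x$ at $x$ and the rest at $U_x$. Since $\int u\,d\chi=S-\theta B$, the top total is (B.2).

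For (ii), a unit with outcome $y$ has $L\le\lfloor y\rfloor$, and so $U\ge2H+2-\sigma u(\lfloor y\rfloor)$. The top total is thus at most
$$3\sum_xU_x-W(2H+2)+\sigma\int u(\lfloor y\rfloor)\,d\chi .$$
Comparing with (B.2) and using $\int y\,d\chi=S$ gives (B.1).

By (i), the top mean is at least $\min_xU_x\ge\max_xU_x-\sigma(H+1)$. Every outcome is at most $\max_xU_x$. Hence
$$\Delta(\nu_k)\le6N\int(\max_xU_x-y)\,d\nu_k\le18N^2\sigma(H+1)=\theta .\qquad∎$$

**Proof of Theorem 2.** Subset Sum asks whether some subset of given positive integers $a_1,\dots,a_r$ sums to a given integer $R$, where $1\le R\le A:=\sum_ia_i$. It is NP-complete (Garey and Johnson, 1979). Write $A_I=\sum_{i\in I}a_i$ and set $\theta=1/(200A^2)$.

Let $o_1=0$ and $o_{i+1}=o_i+3a_i+1$. In *block* $i$, the local coordinate $y$ stands for the outcome $o_i+a_iy$. Distances and values of $\Delta$ within a block are written in local units. Let $\Lambda=\sum_{j<k}\Delta(\nu_j)$, in the original units. Two consecutive groups with the same mean are both point masses, because their cutoff equals that mean.

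*Part (a).* Let $X$ consist of the points $0,1,2,3$ of each block. Each block has six groups, with means $(0,0,1,2,3,3)$ and masses $(1,1,1,2,1,1)$. Let $h=4a_i$ at point $3$ of block $i$ and $h=0$ elsewhere, and let $B=8A+2R$. The outer four groups of each block are point masses. The middle two, $\chi_i'$ and $\chi_i''$, lie in $[0,3]$.

Consider two configurations of a block:

- $\chi_i'=\frac12\delta_0+\frac12\delta_2$ and $\chi_i''=2\delta_2$, which contributes $a_i$ to $\Lambda$;
- $\chi_i'=\delta_1$ and $\chi_i''=d\delta_1+(2-2d)\delta_2+d\delta_3$, which contributes $4d(2-d)a_i$.

Using the second in every block with $d=R/(2A)$ is admissible, so Lemma 3 applies and the table is feasible. If $A_I=R$, use the second with $d=1/2$ for $i\in I$ and the first elsewhere. This is admissible and gives $\Lambda=A+2R$.

Now take any feasible distribution. Put $d_i=\chi_i''\{3\}$ and $E_i=\int(y-\lfloor y\rfloor)\,d(\chi_i'+\chi_i'')$. The outer groups contribute $8\theta A$ to (B.1), so
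$$\sum_ia_i(E_i+4\theta d_i)\le2\theta R.\tag{B.3}$$
Let $t_i\in[1,2]$ be a cutoff between $\chi_i'$ and $\chi_i''$, and let $I=\{i:t_i<2\}$.

If $i\notin I$, then $\chi_i''$ is a point mass and $\chi'_i$ is a probability measure on $[0,2]$. The block contributes at most $a_i$.

If $i\in I$, then $\chi_i'$ lies in $[0,2)$ and has mean $1$, so
$$\Delta(\chi_i')\le2\int|y-1|\,d\chi_i'=4\int(y-1)_+\,d\chi_i'\le4E_i .$$
The measure $\chi_i''$ lies in $[1,3]$ and has mean $2$. Put $e=\int(y-2)_+d\chi_i''=\int(2-y)_+d\chi_i''$, so that $d_i\le e\le d_i+E_i$. Let $F$ be its distribution function. Jensen's inequality on $[1,2]$ and on $[2,3]$ gives
$$\Delta(\chi_i'')=2\int_1^3F(2-F)\le4e(2-e)\le4d_i(2-d_i)+8E_i .$$

Note that $4d(2-d)=1+4d-(2d-1)^2$. Put $R'=2\sum_{i\in I}a_id_i$, so that $R'\le R$ by (B.3). Summing over blocks and using (B.3) and the Cauchy–Schwarz inequality,
$$\Lambda\le A+2R'-\sum_{i\in I}a_i(2d_i-1)^2+24\theta R\le A+2R'-\frac{(R'-A_I)^2}{A}+24\theta A .$$
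If no subset sums to $R$, then $|A_I-R|\ge1$, so $R-R'\ge\frac12$ or $|R'-A_I|\ge\frac12$. In either case
$$\Lambda+\Delta(\nu_k)\le A+2R-\frac1{4A}+25\theta A<A+2R .$$
So the maximum of $\sum_j\Delta(\nu_j)$ is at least $A+2R$ exactly when some subset sums to $R$.

*Part (b).* Let $X$ consist of the points $0,1,2$ of each block. Each block has five groups of unit mass, with means $(0,0,1,2,2)$. Let $h=a_i$ at point $1$ of block $i$ and $h=0$ elsewhere, and let $B=R$. Only the middle group $\chi_i'$ can be dispersed, and it lies in $[0,2]$.

The choice $\chi_i'=x\delta_1+\frac{1-x}2(\delta_0+\delta_2)$ has $\Delta(\chi_i')=1-x^2$. Taking $x=R/A$ in every block is admissible. If $A_I=R$, then taking $x=1$ on $I$ and $x=0$ elsewhere is admissible and gives $\Lambda+\Delta(\nu_k)\le A-R+\theta$.

For any feasible distribution, put $x_i=\chi_i'[1,2)$ and $E_i=\int(y-\lfloor y\rfloor)\,d\chi_i'\le1$. By (B.1), $\sum_ia_i(E_i+\theta x_i)\le\theta R$. Rounding $\chi_i'$ down gives a law on $\{0,1,2\}$ with mass $x_i$ at $1$ and mean $1-E_i$. Its value of $\Delta$ is $1-x_i^2-E_i^2$. Rounding changes $\Delta$ by at most $2E_i$, so $\Delta(\chi_i')\ge1-x_i^2-3E_i$. Therefore
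$$\Lambda\ge A-R+\Big(R-\sum_ia_ix_i\Big)+\sum_ia_ix_i(1-x_i)-3\theta R,$$
where the term in parentheses is nonnegative.

Let $I=\{i:x_i>\frac12\}$. If no subset sums to $R$, then
$$1\le|A_I-R|\le\Big(R-\sum_ia_ix_i\Big)+2\sum_ia_ix_i(1-x_i).$$
It follows that $\Lambda\ge A-R+\frac12-3\theta R>A-R+\theta$. So the minimum of $\sum_j\Delta(\nu_j)$ is at most $A-R+\theta$ exactly when some subset sums to $R$.

In both parts all numbers have polynomial length, and (2.1) converts the threshold into a rational $g$. ∎

## Appendix C. Proofs of results in Section 5

**Proof of Proposition 3.** Note that $\|m(\nu)-m(\nu')\|\le W_1(\nu,\nu')$. Fix $P\in\mathcal P(\mathcal I,m,\xi)$ and $\nu\in\mathcal S(P)$, and put $e=\|m(\nu)-m\|$. We first show that
$$\operatorname{dist}_{W_1}\big(\nu,\mathcal H(P,m)\big)\le(1+2\bar y/\xi)\,e.\tag{C.1}$$
We may assume $e>0$.

If $\mathcal I$ is non-nested, take a selection with table $m-\xi(m(\nu)-m)/e$. Average its quantile function, with weight $e/(e+\xi)$, with that of $\nu$. The result lies in $\mathcal H(P,m)$ and is within $\bar ye/\xi$ of $\nu$.

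If $k\le2$, first average the selection with $L$ or with $U$ until its mean is $\mu$. All outcomes move in the same direction, so the new law $\nu'$ is within $e$ of $\nu$. This settles $k=1$.

For $k=2$, use $f$ and $s$ from the proof of Proposition 1. We have $2|f(\nu')-s|=\|m(\nu')-m\|\le2e$. The margin provides selections with mean $\mu$ and $f=s\pm\xi/2$. If $f(\nu')>s$, mix with the one having $f=s-\xi/2$. If $f(\nu')<s$, average with the other. By convexity in the first case and concavity in the second, $f$ reaches $s$ at a weight of at most $2e/\xi$. This proves (C.1).

Now let $P,P'$ in the class be at total variation distance $d$. By a maximal coupling of the reports, each law in $\mathcal H(P',m)$ is within $\bar yd$ of a law in $\mathcal S(P)$. By (C.1), it is within $2\bar y(1+\bar y/\xi)d$ of $\mathcal H(P,m)$. Among laws with mean $\mu$, the Gini coefficient is $(1/\mu)$-Lipschitz in $W_1$. By symmetry,
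$$d_H\big(\Theta(P,m),\Theta(P',m)\big)\le\frac{2\bar y}\mu\Big(1+\frac{\bar y}\xi\Big)d .$$

The class is closed, by the compactness noted in Section 2. Let $\tilde P$ be a member nearest in total variation to the empirical distribution $\hat P$, and set $\hat\Theta=\Theta(\tilde P,m)$. The result follows from
$$E\,d_{TV}(\tilde P,P)\le2E\,d_{TV}(\hat P,P)\le\sqrt{|\mathcal I|/n}.\qquad∎$$

**Proof of Theorem 3.** For part (a), put $\eta=\sqrt{w_2+13w_3}$ and take
$$0<\varepsilon<\min\Big\{\frac{w_1\eta}{1+\eta},\frac{w_2}2,\frac{w_3}3\Big\}.$$
For $\tau\in[0,\varepsilon/8]$, let $P_\tau$ be the distribution of Lemma 2 with $I_0=[1-\eta,2]$ and $\zeta=\varepsilon$. The table is $m=(1,2,14)$.

The actual outcomes, intervals and table are these values translated by $\eta-1$, which makes them nonnegative. Translation preserves feasibility and $\Delta$, so we keep the coordinates of Lemma 2. The actual mean is
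$$\mu=w_1+2w_2+14w_3+\eta-1=\eta(1+\eta).$$

*Step 1. A common margin.* Put
$$y_0=1-\frac{\varepsilon^2}{2(w_1-\varepsilon)}\in(1-\eta,1),\qquad y_1=2+\Big(1-\frac\varepsilon4\Big)\Big(1-\frac\varepsilon2\Big)\in(3-\varepsilon,3).$$
Consider the following selection of $P_\tau$.

| Group | Report | Mass | Outcome |
|---|---|---|---|
| 1 | $I_0$ | $w_1-\varepsilon$ | $y_0$ |
| 1 | $[1,19]$ | $\varepsilon$ | $1+\varepsilon/2$ |
| 2 | $[1,19]$ | $\varepsilon(1-\varepsilon/4)$ | $1+\varepsilon/2$ |
| 2 | $\{2\}$ | $w_2-2\varepsilon$ | $2$ |
| 2 | $[2,14]$ | $\varepsilon^2/4$ | $2$ |
| 2 | $[3-\varepsilon,4]$ | $\varepsilon$ | $y_1$ |
| 3 | $[1,19]$ | $\varepsilon(\varepsilon/4-\tau)$ | $14$ |
| 3 | $[2,14]$ | $\varepsilon(3+\tau-\varepsilon/4)$ | $14$ |
| 3 | $\{14\}$ | $w_3-3\varepsilon$ | $14$ |

The groups are ordered and have sizes $w$ and means $m$. The outcome law does not depend on $\tau$.

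Three sets of units can be moved slightly in either direction without leaving their intervals or disturbing the order of the groups. They are the units at $y_0$, the units at $y_1$, and mass $\varepsilon^2/8$ of the $[1,19]$ units at $14$. Each move changes a different group mean. Hence there is $\xi>0$ such that $P_\tau\in\mathcal P(\mathcal I,m,\xi)$ for all $\tau\in[0,\varepsilon/8]$.

*Step 2. The bound when $\tau>0$.* Let $\nu\in\mathcal H(P_\tau,m)$. By Lemma 2, group 1 lies weakly below $1+\varepsilon$. Its mean is $1$, so $\int|y-1|\,d\nu_1\le2\varepsilon$.

Groups 2 and 3 lie in $[1,19]$. By (A.1) and the exact reports, each has mass at most $3\varepsilon$ away from its mean. Thus $\int|y-m_j|\,d\nu_j\le51\varepsilon$ for all three groups, and
$$\sum_j\Delta(\nu_j)\le\sum_j2w_j\int|y-m_j|\,d\nu_j\le102\,\varepsilon .$$

*Step 3. The bound when $\tau=0$.* Put $[1,19]$ at $19$ and $[3-\varepsilon,4]$ at $4$. With the exact reports at $14$, these form a top group of mass $w_3$ and mean $14$.

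Put mass $w_1/(1+\eta)$ of $I_0$ at $1-\eta$, which the choice of $\varepsilon$ permits. Put all remaining units at $2$. Group 2 is then a point mass at $2$. Group 1 is supported on $\{1-\eta,2\}$, has mean $1$, and satisfies
$$\Delta(\nu_1)=\frac{2w_1^2\eta}{1+\eta}.$$

Combining this with Step 2 and (2.1), for every $\tau\in(0,\varepsilon/8]$ we obtain
$$\overline G(P_0,m)-\overline G(P_\tau,m)\ \ge\ J:=\frac{w_1^2}{(1+\eta)^2}-\frac{51\,\varepsilon}{\eta(1+\eta)} .$$
Choose $\varepsilon$ small enough that $J>0$ and the subtracted term is at most $2\gamma$.

*Step 4. The two-point argument.* The total variation distance between $P_0$ and $P_\tau$ is $\varepsilon\tau$. The laws of $n$ reports therefore share mass at least $1-n\varepsilon\tau$. Integrating the triangle inequality over this common part gives, for any estimator,
$$E_{P_0}\big|\hat G-\overline G(P_0,m)\big|+E_{P_\tau}\big|\hat G-\overline G(P_\tau,m)\big|\ge J(1-n\varepsilon\tau).$$
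Letting $\tau\downarrow0$ gives $R_n\ge J/2$ for every $n$. This is the inequality in (a). The statement about the supremum follows by letting $w_1\to1$ and $\gamma\to0$.

*Step 5. More groups.* For part (b), apply the construction to the sizes $w_j/p_3$, $j\le3$, and give it total probability $p_3$. For each $j\ge4$, add a nondegenerate bracket with probability $w_j$ and let $m_j$ be its midpoint. Take these brackets disjoint, increasing and above all other reports.

The added brackets form groups $4,\dots,k$ in every selection, and their feasible laws do not depend on $\tau$ or on the first three groups. A common positive margin remains. By (2.1), the jump in Step 3 is multiplied by a positive constant, and Step 4 applies again. ∎
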